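\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{frontmatter}

\title{A short proof of the error bounds for the shift-and-invert arrowhead eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the first order error bounds of Jakov\v{c}evi\'{c} Stor, Slapni\v{c}ar and Barlow for their shift-and-invert algorithm for irreducible real symmetric arrowhead matrices. One scalar inequality controls the errors of both the inversion and the bisection, so that no matrix perturbation theorem and no outside error analysis is needed. The dimensional factors drop from order $n^{3/2}$ to order $n$. As in the original analysis, the shift is the pole nearest to the eigenvalue, overflow and underflow are excluded, and the bounds depend on the cancellation in one element of the inverse. The relative bound for the eigenvalue leaves out at most one eigenvalue near zero. The original proof leaves it out as well, and an example shows that this is necessary.
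\end{abstract}

\end{frontmatter}

\section{Introduction and Preliminaries}

This note concerns the rounding errors in the computed eigenpairs of a real symmetric arrowhead matrix of order $n\geq 2$,
\[
A=\begin{bmatrix} D & z\\ z^T & \alpha\end{bmatrix},\qquad
D=\mathop{\mathrm{diag}}(d_1,\ldots,d_{n-1}),\qquad
z=\begin{bmatrix}\zeta_1&\cdots&\zeta_{n-1}\end{bmatrix}^T .
\]
Throughout, $A$ is irreducible: the poles $d_j$ are distinct and no $\zeta_j$ vanishes. The poles then strictly interlace the eigenvalues, which are the zeros of the Pick function $\alpha-\lambda-\sum_j\zeta_j^2/(d_j-\lambda)$. An eigenvector for the eigenvalue $\lambda$ has the components
\[
x_j=\frac{\zeta_j}{d_j-\lambda}\quad (j<n),\qquad x_n=-1 .
\]

Jakov\v{c}evi\'{c} Stor, Slapni\v{c}ar and Barlow \cite{JSB} compute $\lambda$ and $x$ by shifting $A$ to the nearest pole, inverting, and applying bisection to the inverse. Their main theorem \cite[Theorem 6]{JSB} bounds the relative errors in $\lambda$ and in every $x_j$. Its proof has three parts:
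\begin{itemize}
\item[-] the effect of the errors in the inverse is bounded by matrix perturbation theory, through two separate norm estimates \cite[Theorems 4 and 5]{JSB};
\item[-] the error of bisection is quoted from O'Leary and Stewart \cite{OS};
\item[-] the result is transferred to $\lambda$ and $x$ by two analyses of signs \cite[Theorems 1--3]{JSB}.
\end{itemize}
The later papers \cite{JSB2,JS} refer back to this proof, and we know of no other.

Here the first two parts are replaced by a single inequality for the rightmost zero of a Pick function, proved in three lines. For the third part the triangle inequality is enough. The only fact about matrix norms that we use is that no column of a matrix is longer than its spectral norm. The resulting bounds imply those of \cite{JSB} for every $n$. The bound for $\lambda$ needs a restriction which is used in the proof in \cite{JSB}, though it is not repeated in the statement there; see Remark \ref{rem:zero}.

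Several ingredients are borrowed. The algorithm, its condition numbers, the count of roundings in the inverse, and the idea of estimating the term $a/\zeta_i^2$ in (\ref{entries}) through the other terms come from \cite{JSB}. Charging the errors of a bisection test to the off-diagonal elements goes back to Kahan \cite{Kah}. Demmel and Gragg \cite{DG} extended this device to matrices with acyclic graphs, which include arrowhead matrices. The scalar inequality is also a consequence of Weyl's theorem, and we do not claim its statement as new.

Section 2 recalls the algorithm and Section 3 states the error bounds. Section 4 treats the use of higher precision and Section 5 contains an example. All proofs are in Appendix A.

\section{The shift-and-invert algorithm}

Fix an eigenvalue $\lambda$ and a pole $d_i$ nearest to it, and put
\[
A_i=A-d_iI,\qquad \delta_j=d_j-d_i,\qquad a=\alpha-d_i,\qquad
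\mu=\lambda-d_i,\qquad \nu=1/\mu .
\]
We take $\mu>0$. The case $\mu<0$ is the mirror image obtained by replacing $A$ with $-A$.

Multiplication by $A_i$ confirms that $A_i^{-1}$ is a symmetric arrowhead matrix whose full row and column are the $i$-th. Its diagonal elements $p_j$ and the elements $w_j$ of its $i$-th column, for $j\neq i$, and its $(i,i)$ element $b$ are
\begin{equation}\label{entries}
\begin{gathered}
p_j=\frac1{\delta_j},\quad w_j=-\frac{\zeta_j}{\delta_j\zeta_i}\quad (j\neq i,n),
\qquad p_n=0,\quad w_n=\frac1{\zeta_i},\\
b=\frac1{\zeta_i^2}\Big(-a+\sum_{j\neq i,n}\frac{\zeta_j^2}{\delta_j}\Big).
\end{gathered}
\end{equation}
Its Pick function is
\begin{equation}\label{g}
g(t)=(b-t)+\sum_{j\neq i}\frac{w_j^2}{t-p_j}.
\end{equation}
For arbitrary real data $(b,p,w)$ with all $w_j\neq0$, this function decreases from $+\infty$ to $-\infty$ on $t>\max_j p_j$. We call its zero in that interval the \emph{root} of $(b,p,w)$. The root is the largest eigenvalue of the corresponding arrowhead matrix. For the data (\ref{entries}) the root is $\nu$. Indeed, $\nu$ is an eigenvalue of $A_i^{-1}$, and it exceeds every $p_j$ because no pole of $A$ lies in $(d_i,\lambda]$.

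Algorithm 1 restates \cite[Algorithms 1--4]{JSB} from the point where $d_i$ has been chosen up to the normalization of $x$. Sums may be accumulated in any order. We leave open the treatment of ties and the endpoint returned, so that the left and the right version of the bisection in \cite{JSB} are both covered.

\begin{algorithm}[ht]
\caption{Eigenpair $(\lambda,x)$ of $A$ from the nearest pole $d_i<\lambda$}
\begin{enumerate}
\item Compute $\delta_j$ and $a$, and then $(b,p,w)$ from (\ref{entries}).
\item Set $l=\max_j p_j$, \ $r=\max\{\max_j(p_j+|w_j|),\ b+\|w\|_1\}$, \ $t=(l+r)/2$.
\item While $(r-l)/t>2\eps$: evaluate (\ref{g}); set $l=t$ if the result is positive, $r=t$ if it is negative, and do either if it is zero; then set $t=(l+r)/2$.
\item Take $l$ or $r$ as $\nu$, and set $\mu=1/\nu$.
\item Set $\lambda=\mu+d_i$, \ $x_j=\zeta_j/(\delta_j-\mu)$ for $j<n$, and $x_n=-1$.
\end{enumerate}
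\end{algorithm}

\section{Accuracy of the algorithm}

Our conventions are those of \cite{JSB}. Each arithmetic operation has relative error at most $\eps$, there is no overflow or underflow, and all rounding error bounds are meant to first order in $\eps$. A tilde marks a computed quantity, and $\wh\nu$ is the exact root of the computed data $(\wt b,\wt p,\wt w)$. We write
\begin{align*}
\wh\nu&=\nu(1+\kappa_\nu\eps), & |\wt\nu-\wh\nu|&=\kappa_{bis}\eps|\wh\nu|,\\
\wt\mu&=\mu(1+\kappa_\mu\eps), & \wt\lambda&=\lambda(1+\kappa_\lambda\eps)\quad(\lambda\neq0).
\end{align*}
Let $T$ be the sum of the moduli of the terms of $b$,
\[
T=\frac1{\zeta_i^2}\Big(|a|+\sum_{j\neq i,n}\frac{\zeta_j^2}{|\delta_j|}\Big).
\]
The condition numbers of \cite{JSB} are
\[
K_\nu=\frac{\|A_i^{-1}\|_2}{|\nu|},\qquad K_b=\frac{T}{|b|},\qquad
K_z=\sum_{j\neq i,n}\frac{|\zeta_j|}{|\zeta_i|},
\]
with $K_b=\infty$ if $b=0$. We put $K=\min\{K_b,\,1+2K_z\}$, so that $K\geq1$.

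\subsection{Sensitivity of the root}

The following inequality is exact, and it is the only perturbation result we need.

\begin{theorem}\label{thm:root}
Let $(b,p,w)$ and $(b',p',w')$ be real data with all $w_j,w_j'\neq0$, and let $\nu$ and $\nu'$ be their roots. If $\eta,s>0$ and
\[
|b'-b|\leq\eta,\qquad \max_j|p_j'-p_j|\leq\eta,\qquad \|w'-w\|_2\leq s,
\]
then $|\nu'-\nu|\leq\eta+s$.
\end{theorem}

\subsection{Final error bounds}

\begin{theorem}\label{thm:main}
Let $\lambda$ be an eigenvalue of the irreducible matrix $A$ and let $d_i$ be a pole nearest to $\lambda$. Under the above conventions, the quantities computed by Algorithm 1 satisfy
\begin{align}
|\kappa_\nu|&\leq\big((n+3)K+3\big)K_\nu,\label{knu}\\
\kappa_{bis}&\leq(n/2+1)K_\nu+2,\label{kbis}\\
|\kappa_\mu|&\leq|\kappa_\nu|+\kappa_{bis}+1,\label{kmu}\\
|\wt\lambda-\lambda|&\leq\big(|\lambda|+|\kappa_\mu|\,|\mu|\big)\eps,\label{klam}\\
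|\wt x_j-x_j|&\leq\big(|\kappa_\mu|+4\big)\eps|x_j|,\qquad j=1,\ldots,n.\label{kx}
\end{align}
\end{theorem}

The hypothesis of \cite[Theorem 6]{JSB} is that $\mu$ is the eigenvalue of $A_i$ of least modulus, that is, $K_\nu=1$. Theorem \ref{thm:main} then gives
\[
|\kappa_\mu|\leq(n+3)K+n/2+7 .
\]
With the original constants, the statement is as follows.

\begin{corollary}[{\cite[Theorem 6]{JSB}}]\label{cor}
In the setting of Theorem \ref{thm:main}, let $K_\nu=1$. Then
\begin{gather*}
|\kappa_\nu|\leq\min\big\{(n+3)\sqrt n\,K_b,\ 3\sqrt n+(n+3)(1+2K_z)\big\},\\
\kappa_{bis}\leq1.06\,n(\sqrt n+1),\qquad |\kappa_\mu|\leq|\kappa_\nu|+\kappa_{bis}+1,
\end{gather*}
and every $\wt x_j$ has relative error at most $3(|\kappa_\mu|+3)\eps$. If $|\mu|\leq3|\lambda|$, which is true for all eigenvalues of $A$ with at most one exception, then also
\begin{equation}\label{orig}
|\kappa_\lambda|\leq3(|\kappa_\nu|+\kappa_{bis})+4 .
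\end{equation}
\end{corollary}

\begin{remark}\label{rem:zero}
The proof of (\ref{orig}) in \cite{JSB} uses $|d_i|+|\mu|\leq3|\lambda|$, which implies our condition $|\mu|\leq3|\lambda|$. Example \ref{ex} shows that (\ref{orig}) is false without some such condition. For the exceptional eigenvalue, and for $K_\nu\gg1$, other shifts are proposed in \cite[Remarks 1 and 3]{JSB}. They are not part of \cite[Theorem 6]{JSB} and we do not analyze them.
\end{remark}

\section{Computing $b$ in higher precision}

The factor $K$ enters the proof only through the error in $b$. The justification for computing this one element more precisely \cite[Theorem 7]{JSB} is therefore immediate. Here terms of the form $K\eps^2$ and $K_b\eps^2$ are retained.

\begin{theorem}\label{thm:double}
In the setting of Theorem \ref{thm:main}, let $b$, including the differences $a$ and $\delta_j$ in it, be evaluated with precision $\eps^2$ and then rounded to working precision. If $b\neq0$, its relative error is at most $(1+(n+3)K_b\eps)\eps$. The bounds (\ref{kbis})--(\ref{kx}) remain valid, and
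\[
|\kappa_\nu|\leq\big((n+3)K\eps+5\big)K_\nu .
\]
In particular, $|\kappa_\nu|\leq(n+8)K_\nu$ if $K\leq1/\eps$.
\end{theorem}

\section{An example}

\begin{example}\label{ex}
Use IEEE double precision, $\eps=2^{-52}$, and let $\lambda$ be the smaller eigenvalue of the exactly representable matrix
\[
A=\begin{bmatrix}1&2\\2&4+2^{-50}\end{bmatrix}.
\]
The determinant is $2^{-50}$ and the larger eigenvalue lies in $(5,5+2^{-50})$, so $1.5<2^{53}\lambda<1.6$. We have $\mu=\lambda-1$ and $K_\nu=K_b=1$, and (\ref{orig}) would give a relative error below $41\eps$. However, a floating-point number $\wt\mu$ near $-1$ is an integer multiple of $2^{-53}$, and hence so is $\wt\lambda=1+\wt\mu$. The relative error in $\wt\lambda$ thus exceeds $1/4$. The eigenvector is unaffected: by Theorem \ref{thm:main} its components have relative errors at most $17\eps$.
\end{example}

\appendix

\section{Proofs}

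\subsection*{Proof of Theorem \ref{thm:root}.}

Let $t=\nu+\eta+s$, so that $t-p_j'\geq(\nu-p_j)+s>0$. Apply to each term the Cauchy--Schwarz inequality in the form $(x+y)^2/(u+v)\leq x^2/u+y^2/v$, where $u,v>0$:
\[
\sum_j\frac{(w_j')^2}{t-p_j'}
\leq\sum_j\frac{w_j^2}{\nu-p_j}+\sum_j\frac{(w_j'-w_j)^2}{s}
\leq(\nu-b)+s\leq t-b' .
\]
The Pick function of $(b',p',w')$ is thus nonpositive at $t$, so $\nu'\leq t$. Exchanging the two sets of data gives the other inequality. \qed

\subsection*{Proof of Theorem \ref{thm:main}.}

Let $N=\|A_i^{-1}\|_2=K_\nu\nu$. No column of $A_i^{-1}$ is longer than $N$, so $|b|$, $|p_j|$ and $\|w\|_2$ are at most $N$.

\medskip
\emph{Inversion.} Apart from $-a/\zeta_i^2$, the terms of $b$ are $-w_j\zeta_j/\zeta_i$ with $j\neq i,n$, and their moduli add up to at most $K_zN$. Hence $|a|/\zeta_i^2\leq N+K_zN$ and $T\leq(1+2K_z)N$. Since also $T\leq K_bN$, we have $T\leq KN$.

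Each $p_j$ undergoes at most two roundings and each $w_j$ at most three. Each term of $b$ undergoes at most $n+3$: three when it is formed, $n-2$ in the sum, and two in the division by $\zeta_i^2$. Therefore
\begin{equation}\label{data}
|\wt p_j-p_j|\leq2\eps N,\qquad \|\wt w-w\|_2\leq3\eps N,\qquad
|\wt b-b|\leq(n+3)\eps T .
\end{equation}
Theorem \ref{thm:root} with $\eta=(n+3)K\eps N$ and $s=3\eps N$ gives (\ref{knu}).

\medskip
\emph{Bisection.} Consider the functions
\[
g_\theta(t)=(\wt b-t)+\sum_{j\neq i}\frac{\wt w_j^2(1+\theta_j)}{t-\wt p_j}.
\]
Theorem \ref{thm:root}, with $w_j'=\wt w_j\sqrt{1+\theta_j}$ and $\eta\to0$, shows:
\begin{equation}\label{theta}
\text{if all $|\theta_j|\leq k\eps$, then the root of $g_\theta$ is within $k\eps N/2$ of $\wh\nu$.}
\end{equation}
Put $h=(n+2)\eps N/2$. We claim that throughout the bisection
\begin{equation}\label{inv}
l\leq\wh\nu+h,\qquad r\geq\wh\nu-h .
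\end{equation}

At the start, $l=\max_j\wt p_j<\wh\nu$. Let $t_0$ be the value that $r$ would receive in step 2 if the last addition in each candidate were exact. Then $r\geq(1-\eps)t_0$, and
\[
t_0-\wt p_j\geq|\wt w_j|,\qquad
t_0-\wt b\geq\sum_{j\neq i}|\wt w_j|(1+\theta_j),\qquad |\theta_j|\leq(n-2)\eps,
\]
where the $\theta_j$ come from the summation of $\|\wt w\|_1$. These inequalities give $g_\theta(t_0)\leq0$. By (\ref{theta}), $r\geq(1-\eps)(\wh\nu-(n-2)\eps N/2)\geq\wh\nu-h$.

In step 3, the loop condition keeps the midpoint $t$ strictly between $l$ and $r$, and so to the right of all $\wt p_j$. In the evaluation of (\ref{g}), each term of the sum undergoes at most $3+(n-2)$ roundings, and $\wt b-t$ undergoes one. Dividing by the rounding factor of $\wt b-t$ does not change the sign, and neither does the rounding of the final addition. The computed value therefore has the sign of $g_\theta(t)$ for some $\theta$, depending on $t$, with $|\theta_j|\leq(n+2)\eps$. By (\ref{theta}), a nonnegative value implies $t\leq\wh\nu+h$ and a nonpositive value implies $t\geq\wh\nu-h$. This proves (\ref{inv}).

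On exit $l\geq(1-2\eps)r$. By (\ref{inv}), both endpoints are then within $h+2\eps\wh\nu$ of $\wh\nu$, which is (\ref{kbis}).

\medskip
\emph{Shifting back.} One division gives (\ref{kmu}), and one addition gives (\ref{klam}). Let $j<n$. Since $d_i$ is a nearest pole, $|\mu|\leq|d_j-\lambda|$, and hence $|\delta_j|\leq2|d_j-\lambda|$. Thus
\[
\big|(\wt\delta_j-\wt\mu)-(d_j-\lambda)\big|
\leq\big(|\delta_j|+|\kappa_\mu|\,|\mu|\big)\eps
\leq\big(2+|\kappa_\mu|\big)\eps\,|d_j-\lambda| .
\]
The subtraction and the division in step 5 add two roundings, and $\wt x_n$ is exact. This gives (\ref{kx}). \qed

\subsection*{Proof of Corollary \ref{cor}.}

We compare constants. From (\ref{kbis}), $\kappa_{bis}\leq n/2+3\leq2n\leq1.06\,n(\sqrt n+1)$. From (\ref{knu}), $|\kappa_\nu|\leq(n+3)K+3$. This never exceeds the second entry of the minimum. For $n\geq3$ it does not exceed the first, because $(n+3)(\sqrt n-1)\geq3$ and $1\leq K\leq K_b$. For $n=2$ the only element of $w$ is $1/\zeta_1$, which is rounded once. The constant $3$ in the bound for $\wt w$ in (\ref{data}) then becomes $1$, and $|\kappa_\nu|\leq5K+1\leq5\sqrt2\,K_b$.

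The bound for $\wt x_j$ follows from (\ref{kx}). If $|\mu|\leq3|\lambda|$, then (\ref{klam}) gives $|\kappa_\lambda|\leq3|\kappa_\mu|+1$, and (\ref{orig}) follows from (\ref{kmu}).

Finally, take two eigenvalues $\lambda\neq\lambda'$ with $|\lambda'|\leq|\lambda|$. A pole lies between them, so the distance $|\mu|$ from $\lambda$ to its nearest pole is less than $|\lambda-\lambda'|\leq2|\lambda|$. Hence at most one eigenvalue violates $|\mu|\leq3|\lambda|$. \qed

\subsection*{Proof of Theorem \ref{thm:double}.}

The last bound in (\ref{data}) becomes $|\wt b-b|\leq\eps|b|+(n+3)\eps^2T$, which is the assertion about $b$. In the proof of Theorem \ref{thm:main} we may now take $\eta=(2+(n+3)K\eps)\eps N$, and nothing else changes. \qed

\end{document}
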